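# Explicit Scheme for Split Equilibrium Problem and Demiclosed Semigroups of Weak Minty Type in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhao used the integral means of a nonexpansive semigroup to approximate a common fixed point that also solves a split equilibrium problem. We prove strong convergence of the same scheme for a larger class of semigroups, whose orbits may grow exponentially. The class is defined by a weak Minty inequality with constant $\rho$ and a Lipschitz bound $L$ along each orbit. Besides the usual parameter conditions, we assume that a common solution exists, that the semigroup is demiclosed, and that the averaging lengths $s_n$ stay away from zero and satisfy $\rho L\le\Phi(Ls_n)$, where $\Phi$ is an explicit elementary function. For constant lengths this inequality is also necessary, if convergence is required for all data and all split step sizes $0<\delta<2/\|A\|^2$. The main tool is a sharp reverse Poincaré inequality for trajectories of Lipschitz vector fields.

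## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Following Blum and Oettli [1], we associate with a bifunction $F:C\times C\to\mathbb R$ the set of equilibria

$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.\tag{1}$$

For bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, Moudafi's split equilibrium problem [2] asks for a point of

$$\Omega=\{x\in EP(F_1): Ax\in EP(F_2)\}.\tag{2}$$

By a *semigroup* on $C$ we mean a family $S=(T(t))_{t\ge0}$ of self-mappings of $C$ such that $T(0)=I$, $T(t+s)=T(t)T(s)$, and every orbit $t\mapsto T(t)x$ is continuous. It is *nonexpansive* if every $T(t)$ is $1$-Lipschitz. We write $\operatorname{Fix}(S)$ for the set of common fixed points, and we put

$$\Gamma=\operatorname{Fix}(S)\cap\Omega,\qquad M_sx=\frac1s\int_0^sT(t)x\,dt.\tag{3}$$

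In 2010, Tian [3] combined a contraction $f$ with a strongly monotone Lipschitz operator $B$ to select a fixed point of a nonexpansive mapping $T$. In 2011, Ceng et al. [4] studied the projected form of this method,

$$x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)Tx_n].\tag{4}$$

In 2014, Kazmi and Rizvi [5] approximated a point of $\Gamma$ by an implicit method. In the same year, Zhou and Zhao [6] proposed the explicit scheme

$$\begin{aligned}u_n&=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\\ x_{n+1}&=P_C\big[\alpha_n\gamma f(x_n)+(I-\mu\alpha_nB)M_{s_n}u_n\big],\end{aligned}\tag{5}$$

where $T_r^F$ is the resolvent of $F$. For a nonexpansive semigroup and $s_n\to\infty$, their Theorem 14 asserts strong convergence to the point $x^*\in\Gamma$ with

$$\langle(\mu B-\gamma f)x^*,x-x^*\rangle\ge0\qquad\forall x\in\Gamma.\tag{6}$$

Related methods are known for asymptotically nonexpansive semigroups [7], for Lipschitz pseudocontractive semigroups [8], and for quasi-nonexpansive mappings, with or without a split constraint [9, 10]. In 2026, Rizvi [11] gave another viscosity method for $\Gamma$, again for a nonexpansive semigroup, and the preprint [12] treated vanishing resolvent parameters for strongly quasi-nonexpansive mappings.

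A different way of relaxing monotonicity has been developed for min-max problems. In 2021, Diakonikolas et al. [13] considered $L$-Lipschitz operators $V$ that satisfy the *weak Minty inequality*

$$\langle Vx,x-p\rangle\ge-\rho\|Vx\|^2\qquad\forall x\tag{7}$$

at a zero $p$ of $V$. Methods that evaluate $V$ now reach $\rho L<1/2$ with extragradient steps [14] and $\rho L<1$ with inner iterations [15]. Pethick et al. [16] showed that interpolation between iterates can stabilize such problems. The flow $x'=-Vx$, however, can move away from every zero at an exponential rate. It need not belong to any of the classes of semigroups mentioned above; see Example 16.

These works lead us to ask how much expansion the unmodified scheme (5) can tolerate. The answer involves the functions

$$E(z)=\frac{1-e^{-z}}z,\qquad \Phi(z)=\frac{E(2z)-E(z)^2}{1-E(2z)}\qquad(z>0).\tag{8}$$

We introduce semigroups of weak Minty type $(\rho,L)$. They include the nonexpansive semigroups with a fixed point, for which $\rho=0$. They also include the flows of $L$-Lipschitz operators that have a zero and satisfy (7) at every zero. We call a length $s>0$ *admissible* if

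$$\rho L\le\Phi(Ls).\tag{9}$$

Theorem 11 shows that, under the usual conditions on the other parameters, (5) converges strongly when $\Gamma\ne\emptyset$, the semigroup is demiclosed and of this type, and the $s_n$ are admissible and bounded away from zero. It contains [6, Theorem 14]. Theorem 13 shows that every inadmissible constant length gives divergence for suitable data in the plane, with $\delta$ close to $2/\|A\|^2$.

The range of $\rho L$ in (9) is smaller than those in [14, 15], which concern different algorithms. On the other hand, our scheme uses only means of orbits, and our Lipschitz hypothesis compares only points of the same orbit. The new ingredients are Lemmas 9 and 10 and the matching counterexample. The passage from these lemmas to strong convergence adapts known arguments for quasi-nonexpansive mappings [9, 10, 17].

## 2. Preliminaries

We denote weak convergence by $\rightharpoonup$. For $\lambda\in[0,1]$,

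$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{10}$$

The variance of a continuous curve $\xi:[0,s]\to H_1$ with mean $\bar\xi$ is

$$\operatorname{Var}_s(\xi)=\frac1s\int_0^s\|\xi(t)-\bar\xi\|^2dt=\frac1{s^2}\iint_{0<t<\tau<s}\|\xi(\tau)-\xi(t)\|^2\,d\tau\,dt.\tag{11}$$

Writing $v_s(x)=\operatorname{Var}_s(T(\cdot)x)$, we have, for every $p\in H_1$,

$$\|M_sx-p\|^2=\frac1s\int_0^s\|T(t)x-p\|^2dt-v_s(x).\tag{12}$$

If $U$ is uniformly distributed on $[0,1]$ and $Y=e^{-zU}$, then $\Phi(z)=\operatorname{Var}(Y)/\mathbb E(1-Y^2)$. Since $0<\operatorname{Var}(Y)\le\mathbb E(1-Y)^2<\mathbb E(1-Y^2)$, we have $0<\Phi<1$. Expanding (8) gives

$$\Phi(z)=\frac z{12}+O(z^2)\quad(z\to0),\qquad \Phi(z)=\frac1{2z}+O(z^{-2})\quad(z\to\infty).\tag{13}$$

Thus every length is admissible when $\rho=0$. When $\rho>0$, the admissible lengths form a compact, possibly empty, subset of $(0,\infty)$. For small $\rho L$ they run from about $12\rho$ to about $1/(2\rho L^2)$.

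**Definition 1.** Let $\rho\ge0$ and $L>0$. A semigroup $S$ with $\operatorname{Fix}(S)\ne\emptyset$ is of *weak Minty type* $(\rho,L)$ if, for each $x\in C$, there is a $C^1$ curve $\xi:[0,\infty)\to H_1$ such that

$$\|\xi'(t)-\xi'(\tau)\|\le L\|\xi(t)-\xi(\tau)\|\le L\|T(t)x-T(\tau)x\|,\tag{14}$$

$$\|T(t)x-p\|^2\le\|x-p\|^2+2\rho\int_0^t\|\xi'(h)\|^2dh\tag{15}$$

for all $t,\tau\ge0$ and $p\in\operatorname{Fix}(S)$.

By the first inequality in (14), the function $\|\xi'\|$ is locally Lipschitz, and its derivative has absolute value at most $L\|\xi'\|$ almost everywhere. Hence

$$\|\xi'(\tau)\|\le e^{L|\tau-t|}\|\xi'(t)\|.\tag{16}$$

**Remark 2.** Taking $\xi=0$ shows that a nonexpansive semigroup with a fixed point has type $(0,L)$ for every $L$.

Next let $V:H_1\to H_1$ be $L$-Lipschitz, suppose that $V^{-1}(0)\neq\emptyset$, and let (7) hold for all $p\in V^{-1}(0)$. The semigroup on $H_1$ defined by $x'=-Vx$ will be called the *flow* of $V$. Its fixed point set is $V^{-1}(0)$. It has type $(\rho,L)$: take $\xi(t)=T(t)x$ and differentiate $\|\xi(t)-p\|^2$. Products of semigroups of type $(\rho,L)$ have the same type.

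**Definition 3.** A semigroup $S$ is *demiclosed* if $z\in\operatorname{Fix}(S)$ whenever $z_j\in C$, $z_j\rightharpoonup z$, and $\int_0^a\|T(h)z_j-z_j\|^2dh\to0$ for some $a>0$.

**Lemma 4.** *A semigroup $S$ is demiclosed in each of the following cases:*

(i) *$S$ is nonexpansive;*

(ii) *$H_1$ is finite-dimensional and every $T(t)$ is continuous;*

(iii) *$S$ is the flow of an $L$-Lipschitz operator $V$, $\rho L<1$, and $V$ is $\rho$-cohypomonotone* [18]*, that is,*

$$\langle Vx-Vy,x-y\rangle\ge-\rho\|Vx-Vy\|^2\qquad\forall x,y\in H_1.\tag{17}$$

*Proof.* Let $z_j,z,a$ be as in Definition 3. Along a subsequence, $T(h)z_j-z_j\to0$ for almost every $h\in[0,a]$. For these $h$ we obtain $T(h)z=z$, by the demiclosedness principle [19] in case (i) and by continuity in case (ii). Continuity of the orbit and the semigroup law then give $z\in\operatorname{Fix}(S)$.

In case (iii), (16) gives $L\|T(t)x-x\|\le(e^{Lt}-1)\|Vx\|$. Hence, for $0<h\le1/L$,

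$$\|T(h)x-x+hVx\|\le\int_0^hL\|T(t)x-x\|\,dt\le(e-2)h\|Vx\|.$$

Since $e-2<1$, it follows that $Vz_j\to0$. By (17), $\langle Vy,y-z\rangle\ge-\rho\|Vy\|^2$ for all $y$. Choose $b\in(\rho,1/L)$ and solve $y+bVy=z$ by the contraction principle. Then $(b-\rho)\|Vy\|^2\le0$, so $y=z$ and $Vz=0$. □

**Assumption 5** (see [1]). A bifunction $F:C\times C\to\mathbb R$ is required to satisfy, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 6** (see [20]). *Under Assumption 5, for each $r>0$ and $x\in H_1$ there is exactly one point $z=T_r^Fx\in C$ with*

$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.\tag{18}$$

*The mapping $T_r^F$ is firmly nonexpansive. Its fixed point set is $EP(F)$, which is closed and convex.*

The next lemma is standard. We include its proof because it needs no upper semicontinuity of $F_2$.

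**Lemma 7.** *Let $F_1,F_2$ satisfy Assumption 5, let $\delta>0$ with $\delta\|A\|^2<2$, and let $p\in\Omega$. Put $J_r=T_r^{F_1}(I+\delta A^*(T_r^{F_2}-I)A)$. Then $\|J_rx-p\|\le\|x-p\|$ for all $x$. Moreover, if $\inf_jr_j>0$, $z_j\rightharpoonup z$, and $\|z_j-p\|^2-\|J_{r_j}z_j-p\|^2\to0$, then $z\in\Omega$.*

*Proof.* Put $d=(I-T_r^{F_2})Ax$ and $w=x-\delta A^*d$. Firm nonexpansiveness gives $\langle d,Ax-Ap\rangle\ge\|d\|^2$, and then

$$\|J_rx-p\|^2\le\|x-p\|^2-\delta(2-\delta\|A\|^2)\|d\|^2-\|w-T_r^{F_1}w\|^2.$$

This proves the first claim. For $x=z_j$ and $r=r_j$, it gives $d_j\to0$, $w_j\rightharpoonup z$ and $w_j-T^{F_1}_{r_j}w_j\to0$.

Put $b_j=T^{F_1}_{r_j}w_j$. Then $b_j\rightharpoonup z$, so $z\in C$. By (18) and (A2),

$$F_1(y,b_j)\le r_j^{-1}\langle y-b_j,b_j-w_j\rangle\to0\qquad\forall y\in C.$$

Hence $F_1(y,z)\le0$ by (A4). With $y_t=ty+(1-t)z$ and $0<t\le1$, we get $0=F_1(y_t,y_t)\le tF_1(y_t,y)$. Now (A3) yields $z\in EP(F_1)$. The same argument, applied to $Az_j\rightharpoonup Az$ and $d_j\to0$, gives $Az\in EP(F_2)$. □

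**Lemma 8** (see [21]). *Let $b_n\ge0$ and $b_{n+1}\le(1-t_n)b_n+t_nd_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup d_n\le0$. Then $b_n\to0$.*

## 3. The Explicit Iterative Method

By (12), averaging lowers the squared distance to a fixed point by the variance of the orbit. By (15), the increase that must be compensated is at most $\rho\,\mathcal I_s(\xi)$, where

$$\mathcal I_s(\xi)=2\int_0^s\Big(1-\frac ts\Big)\|\xi'(t)\|^2dt.$$

We first compare these two quantities with the best constant. The idea of integrating the Lipschitz inequality over pairs of times comes from work on minimal periods of differential equations [22]. Here we choose weights that make the estimate exact for exponential decay.

**Lemma 9.** *Let $\xi:[0,s]\to H_1$ be a $C^1$ curve with $\|\xi'(t)-\xi'(\tau)\|\le L\|\xi(t)-\xi(\tau)\|$ for all $t,\tau$. Then*

$$\operatorname{Var}_s(\xi)\ge\frac{\Phi(Ls)}L\,\mathcal I_s(\xi)+\frac{e^{-Ls}}{s^2}\iint_{0<t<\tau<s}\Big\|\xi(\tau)-\xi(t)-\frac{1-e^{-L(\tau-t)}}L\,\xi'(t)\Big\|^2d\tau\,dt.\tag{19}$$

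*For $\xi(t)=e^{-Lt}b$, the double integral vanishes and equality holds.*

*Proof.* Replacing $\xi(t)$ by $\xi(t/L)$ and $s$ by $Ls$, we may assume that $L=1$. Put

$$q(h)=1-e^{-h},\qquad R(h)=\int_0^hq=h-q(h).$$

There are three steps.

(i) *An estimate for a fixed initial time.* Fix $t\in[0,s)$ and put $\ell=s-t$. For $0\le h\le\ell$, define

$$X(h)=\xi(t+h)-\xi(t),\qquad b=\xi'(t),\qquad m(h)=e^{R(h)-R(\ell)}.$$

Then $e^{-s}\le m\le1$, $m'=qm$ and $m(\ell)=1$. The hypothesis gives $\|X'-b\|\le\|X\|$, so

$$\|X\|^2\ge m\|X\|^2+(1-m)\|X'-b\|^2.\tag{20}$$

Since $X(0)=0$ and $m(\ell)=1$, integration by parts yields

$$\int_0^\ell(1-m)\langle X',b\rangle\,dh=\int_0^\ell qm\langle X,b\rangle\,dh.$$

Integrating (20) and completing the square, we obtain

$$\int_0^\ell\|X\|^2dh\ge\int_0^\ell m\|X-qb\|^2dh+\int_0^\ell(1-m)\|X'\|^2dh+a(\ell)\|b\|^2,\tag{21}$$

where $a(\ell)=\int_0^\ell[1-(1+q^2)m]\,dh$. Because $q'=1-q$, we have $((1+q)m)'=(1+q^2)m$. Therefore

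$$a(\ell)=R(\ell)-1+e^{-R(\ell)}\ge0.$$

Now integrate (21) over $t$, and take $t+h$ as the new time variable in the term containing $\|X'\|^2$. If $\mathcal R$ denotes the double integral in (19), then (11) gives

$$s^2\operatorname{Var}_s(\xi)\ge e^{-s}\mathcal R+\int_0^sP(t)\|\xi'(t)\|^2dt,\tag{22}$$

where

$$P(t)=a(s-t)+\int_0^t\big(1-e^{R(h)-R(h+s-t)}\big)dh.$$

For the scalar curve $\xi_0(t)=e^{-t}$, we have $X=qb$ and $|X'-b|=|X|$. Thus $\mathcal R=0$, and (20)–(22) are equalities for $\xi_0$.

(ii) *The function $P(t)/(s-t)$ is nondecreasing on $[0,s)$.* Again fix $t$, put $\ell=s-t$, and let $k(h)=e^{R(h)-R(h+\ell)}$. Then

$$a'(\ell)=q(\ell)(1-k(0)),\qquad k'(h)=\big(q(h)-q(h+\ell)\big)k(h).$$

Consequently,

$$\begin{aligned}P'(t)&=-a'(\ell)+1-k(t)-\int_0^tq(h+\ell)k(h)\,dh\\&=(1-q(\ell))(1-k(0))-\int_0^tq(h)k(h)\,dh.\end{aligned}$$

The first term of the last line is nonnegative, and so is $a(\ell)$. Hence

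$$P(t)+\ell P'(t)\ge\int_0^t\big[1-(1+\ell q(h))k(h)\big]dh.$$

Since $q$ is increasing,

$$\frac1{k(h)}=\exp\int_h^{h+\ell}q\ \ge\ 1+\ell q(h).$$

Thus $P(t)+\ell P'(t)\ge0$, which proves the claim.

(iii) *Conclusion.* By (16), the function $e^{2t}\|\xi'(t)\|^2$ is also nondecreasing. Apply Chebyshev's integral inequality to these two functions, with the measure $(s-t)e^{-2t}dt$. This gives

$$\int_0^sP\|\xi'\|^2dt\ge\frac{\int_0^sP(t)e^{-2t}dt}{\int_0^s(s-t)e^{-2t}dt}\int_0^s(s-t)\|\xi'\|^2dt=s^2\,\frac{\operatorname{Var}_s(\xi_0)}{\mathcal I_s(\xi_0)}\,\mathcal I_s(\xi).$$

Finally, $\operatorname{Var}_s(\xi_0)=E(2s)-E(s)^2$ and $\mathcal I_s(\xi_0)=1-E(2s)$. Together with (22), this proves (19) and the assertion about equality. □

The next lemma replaces the ergodic lemma of Shimizu and Takahashi [23], on which [6] relies. It includes the case of equality in (9).

**Lemma 10.** *Let $S$ be of weak Minty type $(\rho,L)$, let $p\in\operatorname{Fix}(S)$, and let $s,s_1,s_2,\dots$ be admissible.*

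(i) *$\|M_sx-p\|\le\|x-p\|$ for all $x\in C$.*

(ii) *If $\{x_j\}\subset C$ is bounded and $\|x_j-p\|^2-\|M_{s_j}x_j-p\|^2\to0$, then $v_{s_j}(x_j)\to0$.*

(iii) *If, in addition to the hypotheses of (ii), $S$ is demiclosed and $\inf_js_j>0$, then every weak cluster point of $\{M_{s_j}x_j\}$ lies in $\operatorname{Fix}(S)$.*

(iv) *$\operatorname{Fix}(S)$ is closed and convex.*

*Proof.* The semigroup $T(t/L)$ has type $(\rho L,1)$, so we may assume that $L=1$.

(i) Let $\xi$ be a curve associated with $x$. Let $g(t)\ge0$ be the right side of (15) minus its left side. By (12),

$$\|x-p\|^2-\|M_sx-p\|^2=\frac1s\int_0^sg(t)\,dt+\big[v_s(x)-\operatorname{Var}_s(\xi)\big]+\big[\operatorname{Var}_s(\xi)-\rho\,\mathcal I_s(\xi)\big].\tag{23}$$

The second term is nonnegative by (11) and (14). The third is nonnegative by (9) and Lemma 9.

(ii) If $\rho=0$, the right side of (23) is at least $v_s(x)$, and the claim follows.

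Let $\rho>0$. Then the $s_j$ lie in a compact interval $[a,a']\subset(0,\infty)$. Suppose that, along a subsequence, $\sigma_j^2:=v_{s_j}(x_j)$ is bounded away from zero. With $\xi_j$ associated with $x_j$, put

$$w_j(t)=\frac{T(t)x_j-p}{\sigma_j},\qquad \zeta_j=\frac{\xi_j}{\sigma_j},\qquad b_j=\zeta_j'(0).$$

Each of the three terms in (23), divided by $\sigma_j^2$, tends to zero. In particular, $\rho\,\mathcal I_{s_j}(\zeta_j)\to1$. By (16), $\mathcal I_{s_j}(\zeta_j)$ is bounded above and below by fixed positive multiples of $\|b_j\|^2$. We may therefore assume that

$$\|b_j\|\to c_0\in(0,\infty),\qquad \|w_j(0)\|^2\to c_1<\infty.$$

By (19), the functions

$$\zeta_j(\tau)-\zeta_j(t)-(1-e^{t-\tau})\zeta_j'(t)$$

tend to zero in $L^2$ on the triangle $0\le t\le\tau\le a$. They have a common Lipschitz constant, by (14) and (16), so they tend to zero uniformly. Take first $t=0$ and then $\tau=a$. This gives

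$$\zeta_j(t)-\zeta_j(0)-(1-e^{-t})b_j\to0,\qquad \zeta_j'(t)-e^{-t}b_j\to0\qquad(0\le t<a).$$

The first two terms in (23) are integrals of nonnegative functions. Hence, along a further subsequence,

$$\|w_j(t)\|^2\to c_1+\rho c_0^2(1-e^{-2t}),\qquad \|w_j(t)-w_j(\tau)\|\to c_0|e^{-t}-e^{-\tau}|\tag{24}$$

for almost every $t\in(0,a)$ and almost every $(t,\tau)\in(0,a)^2$, respectively.

By Fubini's theorem, there are $t_1<t_2<t_3$ such that (24) holds at these three times and at all pairs of them. Write $e^{-t_2}=\lambda e^{-t_1}+(1-\lambda)e^{-t_3}$ with $0<\lambda<1$. Apply (10) to $w_j(t_1)-w_j(t_2)$ and $w_j(t_3)-w_j(t_2)$. The second limit in (24) gives

$$\lambda w_j(t_1)+(1-\lambda)w_j(t_3)-w_j(t_2)\to0.$$

Therefore

$$\lim\|w_j(t_2)\|^2\le\lambda\lim\|w_j(t_1)\|^2+(1-\lambda)\lim\|w_j(t_3)\|^2.$$

This contradicts the first limit in (24), because $u\mapsto c_1+\rho c_0^2(1-u^2)$ is strictly concave.

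(iii) Put $a=\frac12\inf_js_j$ and $y_j=M_{s_j}x_j$. The average over $t\in[0,s_j/2]$ of

$$\|T(t)x_j-y_j\|^2+\int_0^a\|T(t+h)x_j-y_j\|^2dh$$

is at most $2(1+a)v_{s_j}(x_j)$. Choose $t_j$ at which this expression does not exceed its average, and put $z_j=T(t_j)x_j$. By (ii), $z_j-y_j\to0$ and $\int_0^a\|T(h)z_j-z_j\|^2dh\to0$. Demiclosedness gives the claim.

(iv) Let $x$ belong to the closed convex hull of $\operatorname{Fix}(S)$. The function $y\mapsto\|M_sx-y\|^2-\|x-y\|^2$ is affine and continuous, and it is nonpositive on $\operatorname{Fix}(S)$ by (i). It is therefore nonpositive at $y=x$, so $M_sx=x$. Applying (ii) to constant sequences gives $v_s(x)=0$. Thus the orbit of $x$ is constant on $[0,s]$, and hence on $[0,\infty)$. □

We can now prove the main result.

**Theorem 11.** *Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, let $A:H_1\to H_2$ be bounded and linear, and let $F_1,F_2$ satisfy Assumption 5. Let $S$ be a demiclosed semigroup on $C$ of weak Minty type $(\rho,L)$, with $\Gamma\ne\emptyset$. Let $B:H_1\to H_1$ be Lipschitz and $\eta$-strongly monotone, and let $f:H_1\to H_1$ be $\beta$-Lipschitz. Suppose that*

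(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(b) *$\mu,\gamma,\delta>0$, $\gamma\beta<\mu\eta$, $\delta\|A\|^2<2$ and $\inf_nr_n>0$;*

(c) *$\inf_ns_n>0$ and $\rho L\le\Phi(Ls_n)$ for all $n$.*

*Then, for every $x_1\in H_1$, the sequences $\{x_n\}$ and $\{u_n\}$ defined by (5) converge strongly to the unique solution $x^*\in\Gamma$ of (6).*

*Proof.* Put $G=\mu B-\gamma f$ and $\kappa=\mu\eta-\gamma\beta>0$. We proceed in four steps.

(i) *The point $x^*$ is well defined.* By Lemmas 6 and 10(iv), $\Gamma$ is closed and convex. The operator $G$ is Lipschitz and $\kappa$-strongly monotone. Thus $P_\Gamma(I-\varepsilon G)$ is a contraction for small $\varepsilon>0$, and its fixed point $x^*$ is the unique solution of (6).

(ii) *The sequences are bounded.* Put

$$y_n=M_{s_n}u_n\in C,\qquad a_n=\|x_n-x^*\|^2,\qquad\Delta_n=a_n-\|y_n-x^*\|^2.$$

Lemmas 7 and 10(i) give

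$$\|y_n-x^*\|\le\|u_n-x^*\|\le\|x_n-x^*\|,\tag{25}$$

so $0\le\Delta_n\le a_n$. With $e_n=\mu By_n-\gamma f(x_n)$, the scheme reads $x_{n+1}=P_C(y_n-\alpha_ne_n)$. By (25), there is a constant $K$ with $\|e_n\|^2\le K(1+a_n)$. Moreover,

$$\begin{aligned}\langle e_n,y_n-x^*\rangle&\ge\mu\eta\|y_n-x^*\|^2-\gamma\beta a_n+\langle Gx^*,y_n-x^*\rangle\\&=\kappa a_n-\mu\eta\Delta_n+\langle Gx^*,y_n-x^*\rangle.\end{aligned}$$

From now on, let $n$ be so large that $2\mu\eta\alpha_n\le\frac14$ and $K\alpha_n\le\kappa$. Since $P_C$ is nonexpansive and fixes $x^*$, expanding $\|y_n-\alpha_ne_n-x^*\|^2$ gives

$$a_{n+1}\le(1-\kappa\alpha_n)a_n-\tfrac34\Delta_n+\alpha_nc_n,\qquad c_n=K\alpha_n-2\langle Gx^*,y_n-x^*\rangle.\tag{26}$$

By (25), $c_n\le\frac\kappa2a_n+K_1$ for a constant $K_1$. Hence $a_{n+1}\le\max\{a_n,2K_1/\kappa\}$. It follows that $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{e_n\}$ and $\{c_n\}$ are bounded. Since $y_n\in C$, we also have

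$$\|x_{n+1}-y_n\|\le\alpha_n\|e_n\|\to0.\tag{27}$$

(iii) *The numbers $d_n=c_n-(\Delta_n+\Delta_{n+1})/(4\alpha_n)$ satisfy $\limsup d_n\le0$.* Otherwise $d_n\ge\varepsilon>0$ along a subsequence, on which we may assume that $y_n\rightharpoonup z$. Along this subsequence,

$$\Delta_n+\Delta_{n+1}\le4\alpha_nc_n\to0.$$

By (25),

$$0\le\|u_n-x^*\|^2-\|M_{s_n}u_n-x^*\|^2\le\Delta_n,$$

so Lemma 10(iii) gives $z\in\operatorname{Fix}(S)$. By (27), $x_{n+1}\rightharpoonup z$. By (25) again,

$$0\le\|x_{n+1}-x^*\|^2-\|J_{r_{n+1}}x_{n+1}-x^*\|^2\le\Delta_{n+1},$$

so Lemma 7 gives $z\in\Omega$. Thus $z\in\Gamma$, and (6) yields

$$\varepsilon\le\lim c_n=-2\langle Gx^*,z-x^*\rangle\le0,$$

a contradiction.

(iv) *The convergence is strong.* Put $b_n=a_n-\frac12\Delta_n$, so that $\frac12a_n\le b_n\le a_n$. Subtracting $\frac12\Delta_{n+1}$ from both sides of (26), we get

$$b_{n+1}\le(1-\kappa\alpha_n)b_n+\alpha_nd_n.$$

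Lemma 8 gives $b_n\to0$. Hence $x_n\to x^*$, and $u_n\to x^*$ by (25). □

**Corollary 12.** *Let $C,Q,A,F_1,F_2,B,f$ be as in Theorem 11. Assume (a), (b), $\Gamma\ne\emptyset$ and $\inf_ns_n>0$. Then (5) converges strongly to the solution of (6) in each of the following cases:*

(i) *$S$ is nonexpansive;*

(ii) *$C=H_1$, $S$ is the flow of an $L$-Lipschitz, $\rho$-cohypomonotone operator, and all $s_n$ are admissible;*

(iii) *$C=H_1$ is finite-dimensional, $S$ is the flow of an $L$-Lipschitz operator satisfying (7) at every zero, and all $s_n$ are admissible.*

*Proof.* Combine Theorem 11 with Remark 2 and Lemma 4. In case (ii), admissibility implies $\rho L<1$. □

Case (i) contains [6, Theorem 14]. Here we read the misprint $\sum\alpha_n=0$ in that theorem as $\sum\alpha_n=\infty$, and we take $C$ and $Q$ convex, as in the introduction of [6]. The additional regularity condition on $\{\alpha_n\}$ and the upper semicontinuity of $F_2$ assumed there are not needed.

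We next show that $\Phi$ cannot be increased at any point.

**Theorem 13.** *Let $\rho,L,s>0$ and $\rho L>\Phi(Ls)$. There is an $L$-Lipschitz operator $V$ on $\mathbb R^2$ whose only zero is $0$, which satisfies (7) at $p=0$, and whose flow has the following properties.*

(i) *$\|M_su\|>\|u\|$ for some $u$.*

(ii) *Take $C=Q=\mathbb R^2$, $A=B=I$, $F_1=0$, $f=0$, $\mu=\gamma=r_n=1$ and $s_n=s$. There are a continuous $F_2$ satisfying Assumption 5, a number $\delta\in(0,2)$ and a point $x_1$ such that $\Gamma=\{0\}$, while $\|x_n\|\to\infty$ for every sequence $\alpha_n\in(0,1)$ tending to zero.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. By continuity, choose $L_0\in(0,L)$ with $\rho L_0>\Phi(z)$, where $z=L_0s$.

(i) For $0<\varepsilon<1$, let $\omega$ be the $2\pi$-periodic function given by

$$\omega(\theta)=L_0\min\{\varepsilon,\max\{\varepsilon e^{-z},|\theta|\}\},\qquad|\theta|\le\pi.$$

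It is $L_0$-Lipschitz, and $0<\omega\le L_0\varepsilon$. Put $c=i\omega-\rho\omega^2$, and define

$$V0=0,\qquad Vx=c(\theta)x\quad\text{for }x=|x|e^{i\theta}\ne0.$$

The only zero of $V$ is $0$, and

$$\langle Vx,x\rangle=-\rho\,\omega(\theta)^2|x|^2\ge-\rho|Vx|^2.$$

Differentiation along segments avoiding $0$ gives

$$\operatorname{Lip}V\le\sup|c|+\operatorname{Lip}c\le L_0+O(\varepsilon).$$

Thus $V$ is $L$-Lipschitz for small $\varepsilon$.

In polar coordinates, the flow satisfies $\theta'=-\omega(\theta)$ and $(\log|x|)'=\rho\,\omega(\theta)^2$. Start at $u=e^{i\varepsilon}$. Then $\theta(t)=\varepsilon e^{-L_0t}$ on $[0,s]$, and uniformly on this interval,

$$|T(t)u|^2=1+\rho L_0\varepsilon^2(1-e^{-2L_0t})+O(\varepsilon^4),\qquad T(t)u=1+i\varepsilon e^{-L_0t}+O(\varepsilon^2).$$

The second relation gives $v_s(u)=\varepsilon^2(E(2z)-E(z)^2)+O(\varepsilon^3)$. By (12),

$$|M_su|^2=1+\varepsilon^2\big(1-E(2z)\big)\big(\rho L_0-\Phi(z)\big)+O(\varepsilon^3).$$

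Fix $\varepsilon$ so small that $V$ is $L$-Lipschitz and $m=M_su$ satisfies $|m|>1$.

(ii) Choose $1<k<|m|$ and put $j=ku/m$, so that $|j|<1$. For $\delta<2$ sufficiently close to $2$, the number $\tau=1+(j-1)/\delta$ satisfies $|\tau-\frac12|<\frac12$. Hence $g=1/\tau-1$ has positive real part.

The continuous bifunction $F_2(x,y)=\langle gx,y-x\rangle$ satisfies Assumption 5. We have $EP(F_2)=\{0\}$ and $T_1^{F_2}x=\tau x$. Therefore $\Gamma=\{0\}$, and (5) becomes

$$u_n=jx_n,\qquad x_{n+1}=(1-\alpha_n)M_s(jx_n).$$

The operator $V$ is positively homogeneous, and so is $M_s$. Since $jm=ku$ and $M_su=m$, the choice $x_1=m$ gives

$$x_{n+1}=m\prod_{l=1}^nk(1-\alpha_l).$$

The factors are positive and tend to $k>1$. Hence $|x_n|\to\infty$. □

Theorems 11 and 13, with Remark 2 and Lemma 4(ii), give an exact criterion.

**Corollary 14.** *Fix $\rho\ge0$, $L>0$, $s>0$ and a sequence $\{\alpha_n\}$ satisfying (a). The following are equivalent:*

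(i) *the scheme (5) with $s_n=s$ converges strongly from every starting point, for every demiclosed semigroup of weak Minty type $(\rho,L)$ and all data satisfying the hypotheses of Theorem 11 other than (c);*

(ii) *$\rho L\le\Phi(Ls)$.*

**Remark 15.** The example in Theorem 13 uses $\delta$ close to $2/\|A\|^2$. We do not determine the exact threshold for a prescribed smaller $\delta$, or for the subclass of cohypomonotone flows. In both situations, however, the lengths must be restricted from below and from above when $\rho>0$.

To see this, take $C=Q=\mathbb C$, $A=0$, $F_1=F_2=0$, $B=I$, $f=0$ and $\mu=1$. Let $Vx=\lambda x$, where $0<|\lambda|\le L$ and $\operatorname{Re}\lambda=-\rho|\lambda|^2$. This operator is $\rho$-cohypomonotone. With $E$ extended to complex arguments, (5) reads $x_{n+1}=(1-\alpha_n)E(\lambda s_n)x_n$. As $\lambda\to0$,

$$\log|E(\lambda s)|^2=s\Big(\rho-\frac s{12}\Big)|\lambda|^2+O(|\lambda|^4).$$

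Thus, for $x_1\neq0$, each constant length $s<12\rho$ gives divergence for some $\lambda$. Moreover,

$$|E(\lambda s)|\ge\frac{e^{\rho|\lambda|^2s}-1}{|\lambda|s}.$$

Hence the choice $s_n\to\infty$ made in [6] also gives divergence for these flows.

## 4. Application

We apply Theorem 11 to a semigroup with one exponentially growing component and one nonsmooth component.

**Example 16.** Let $C=H_1=\mathbb C\times\mathbb R$ and $\lambda=(-1+i\sqrt{168})/13$, so that $|\lambda|=1$. Define

$$T(t)(w,a)=\big(e^{-\lambda t}w,\ \sigma_t(a)\big),\qquad \sigma_t(a)=\begin{cases}a,&a\ge0,\\ \min\{a+t,0\},&a<0.\end{cases}$$

Then $\operatorname{Fix}(S)=\{0\}\times[0,\infty)$. For $x=(w,0)$ and $t_k=26\pi k/\sqrt{168}$, we have

$$\langle T(t_k)x,x\rangle=e^{t_k/13}\|x\|^2.$$

Since $0$ is a common fixed point, $S$ is neither quasi-nonexpansive nor pseudocontractive, even asymptotically.

The curve $\xi(t)=(e^{-\lambda t}w,0)$ satisfies (14) with $L=1$, and $(\|\xi\|^2)'=\frac2{13}\|\xi'\|^2$. Since each $\sigma_t$ is nonexpansive, $S$ has weak Minty type $(1/13,1)$. It is demiclosed by Lemma 4(ii). The length $s=2$ is admissible, because

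$$\Phi(2)=\frac{2(e^2-1)}{3e^4+1}=0.0775\ldots>\frac1{13}.$$

Take $H_2=\mathbb R$, $Q=[1,2]$, $F_1=F_2=0$ and $A(w,a)=\operatorname{Re}w+a$. Then $\|A\|^2=2$, $T_r^{F_2}=P_Q$ and $\Gamma=\{0\}\times[1,2]$. With $B=I$, $f=0$, $\mu=\gamma=r_n=1$, $\delta=1/4$ and $\alpha_n=1/(n+1)$, the scheme is

$$u_n=x_n+\tfrac14A^*(P_Q-I)Ax_n,\qquad x_{n+1}=\frac n{2(n+1)}\int_0^2T(t)u_n\,dt.$$

By Theorem 11, it converges from every starting point to $(0,1)$, the element of least norm in $\Gamma$, although every orbit of $S$ with $w\ne0$ is unbounded.
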